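# Ordinal Identification of Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic binary choice with linear utilities, linear state transitions and an unspecified distribution of utility shocks. Existing results recover the shock quantiles only over the range of observed choice probabilities. We ask whether the agent's anticipation of states outside the sample reveals the rest. When the state innovations have a Gaussian component, it can, and ordinal information is enough: the ranking of states by choice probability on any open set identifies the whole shock distribution, the discount factor and the utility parameters. For renewal and stopping models we give a necessary and sufficient eigenvector condition. When the innovations under the two actions differ by a shift, the conclusion holds for almost every pair of transition matrices in dimension two or more. In stopping models with three distinct persistence rates, a piece of a single iso-probability surface suffices. A rank estimator is consistent, but polynomial convergence rates are unattainable in general.

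**Keywords:** Dynamic discrete choice, Semiparametric identification, Extrapolation, Rank estimation, Discount factor

**JEL:** C14, C25, C61

## 1. Introduction

In the dynamic discrete choice (DDC) model of Rust (1987), the distribution of the utility shocks plays two roles. It converts value differences into choice probabilities, and it determines the option value of future choices. Buchholz, Shum and Xu (2016, 2021; henceforth BSX) use both roles to derive an integral equation for the quantile function $Q$ of the shocks. The equation identifies $Q$ on the range $[\underline p,\overline p]$ of the observed choice probabilities. In the taxicab application of their 2016 paper this range is about $[0.05,0.25]$, and they point out that some counterfactuals require the rest of the distribution.

This paper asks whether the second role can supply the rest. It cannot if the state never leaves the sampled region, because changing $Q$ outside $[\underline p,\overline p]$ then adds only a constant to the value function. Often, however, choices are recorded over a narrow range of prices or machine conditions, while agents know that other states lie ahead. Observed behavior then depends on all of $Q$. The usual inversion is unavailable, since it requires choice probabilities at the unobserved states. Nor can those probabilities be extrapolated directly, since an arbitrary distribution function stands between them and the value difference.

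We show that the whole model can nevertheless be identified, without using the levels of the choice probabilities. It is enough to know which of any two states in a small open set has the higher choice probability. In a static linear model this ranking determines the index coefficients and says nothing about the shocks. In a dynamic model, option values bend the iso-probability surfaces. Under primitive conditions on the transitions, the shape of these surfaces determines the utility parameters, the discount factor and the entire shock distribution, unless the surfaces are parallel hyperplanes (Theorem 1). It therefore also determines the choice probability at every state.

For renewal models, the exception occurs exactly when the utility vector is a common eigenvector of the transposed transition matrices. Even exact choice probabilities at all states then leave the discount factor unrestricted (Theorem 2). For stopping models with three persistence rates, one surface is enough (Theorem 3). Finally, we give a consistent estimator and show that the extrapolation is severely ill-posed (Theorems 4 and 5).

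### 1.1. Literature

The closest work is BSX. They take the discount factor as known and use choice probabilities at all states that the process reaches. They impose a norm condition on an integral operator and a rank condition on generated regressors. We need none of these, but they allow nonlinear regressors and transitions, which we do not. Aguirregabiria (2010), Blevins (2014) and Chen (2017) identify shock distributions from the levels of choice probabilities, using special regressors or exclusion restrictions. With finitely many states, Norets and Tang (2014) obtain bounds. We know of no earlier result that identifies the shock distribution of a DDC model from ordinal information, or beyond the observed range of choice probabilities.

A second literature identifies the discount factor when the shock distribution is known (Magnac and Thesmar, 2002; Komarova, Sanches, Silva Junior and Srisuma, 2018; Abbring and Daljord, 2020). Arcidiacono and Miller (2020) and Liu and Lin (2026) study samples that end before the decision problem does, also with known shock distributions. Bunting and Ura (2025) use index structure in dynamic choice probabilities to speed up estimation. A single linear index is the case in which our argument fails.

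We borrow several ideas from static models. Our estimator is the rank estimator of Han (1987), which Hausman, Abrevaya and Scott-Morton (1998) apply to misclassified choices. Matzkin (1992) uses homogeneity to recover a utility function from its level sets. Our value difference is homogeneous only asymptotically, and we close the gap with theorems on entire functions due to Eremenko and Rubel (1996), Pólya (1926) and Wiman (1905). Fox, Kim, Ryan and Bajari (2012) use analytic continuation in a model with logit shocks, where the choice probabilities themselves are analytic. Theorem 3 uses identification at infinity, in the spirit of Chamberlain (1986).

## 2. The Dynamic Binary Choice Model

In each period an infinitely lived agent observes a state $X\in\mathbb R^k$ and shocks $(\epsilon_0,\epsilon_1)$, and chooses $Y\in\{0,1\}$. She receives $\theta^\top X+\epsilon_1$ if $Y=1$ and $\epsilon_0$ if $Y=0$. Her discount factor is $\beta\in[0,1)$. Intercepts are absorbed in the shocks, and we fix the scale by $\|\theta\|=1$. Let $\mathcal F$ be the set of continuous, strictly increasing distribution functions on $\mathbb R$ with a finite mean.

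**Assumption A.** *The shocks are integrable, identically distributed over time, and independent of the current state and of the past. The difference $\eta=\epsilon_0-\epsilon_1$ has distribution function $F\in\mathcal F$.*

**Assumption B.** *Given the history and $Y=d$, the next state is distributed as $A_dX+\nu_d$, where the law of $\nu_d$ is fixed and has a finite mean. For some norm $|\cdot|$, we have $|A_dx|\le|x|$ for all $x$ and $d=0,1$.*

Assumption B allows random walks and stable autoregressions. We treat the transitions as known. They are identified from observations of $(X,Y,X')$ with $X$ in any open set. The unknown *structure* is $S=(\theta,\beta,F)$. Objects belonging to an alternative structure carry tildes.

Linear payoffs $\theta_d^\top X$ for both actions are covered. Subtracting $\gamma^\top x$ from the value function, with $\gamma=(I-\beta A_0^\top)^{-1}\theta_0$, gives our model with $\theta=\theta_1-(I-\beta A_1^\top)\gamma$ and a shifted $\eta$.

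### 2.1. Characterization of the cutoff

Write $P_df(x)=\mathbb E f(A_dx+\nu_d)$ and $\Phi(s)=\mathbb E(s-\eta)^+=\int_{-\infty}^sF$. Setting $\mathbb E\epsilon_0=0$, the expected value function $V$ satisfies
$$
V=\beta P_0V+\Phi(v),\qquad v(x)=\theta^\top x+\beta(P_1-P_0)V(x). \tag{1}
$$
The agent chooses $Y=1$ when $\eta\le v(X)$, so the choice probability is $p(x)=F(v(x))$. The cutoff $v$ is the function denoted $\eta^*$ by BSX.

Far from the origin the problem is nearly deterministic. Define
$$
V_\infty(x)=\sup_{y_0,y_1,\ldots\in\{0,1\}}\ \sum_{t\ge0}\beta^ty_t\,\theta^\top x_t,\qquad x_0=x,\quad x_{t+1}=A_{y_t}x_t,
$$
and $v_\infty(x)=\theta^\top x+\beta V_\infty(A_1x)-\beta V_\infty(A_0x)$. Both functions are Lipschitz and positively homogeneous of degree one. With $s^-=\max(-s,0)$,
$$
V_\infty(x)=v_\infty^+(x)+\beta V_\infty(A_0x)=v_\infty^-(x)+\theta^\top x+\beta V_\infty(A_1x). \tag{2}
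$$

**Assumption C.** *For $d=0,1$, $\nu_d=\xi+\zeta_d$, where $\xi\sim N(0,\sigma^2I)$ is independent of $\zeta_d$ and $\sigma>0$.*

The variance $\sigma^2$ may be arbitrarily small. Every finite mixture of nondegenerate normal laws qualifies. The assumption concerns the observed states only, so neither $F$ nor $p$ need be differentiable.

An entire function $f$ on $\mathbb C^k$ has *finite order* if $|f(z)|\le C\exp(\|z\|^N)$ for some $C$ and $N$.

**Lemma 1.** *Suppose Assumptions A and B hold.*

*(a) Equation (1) has a unique Lipschitz solution $V$. It is convex, and $V-V_\infty$ and $v-v_\infty$ are bounded.*

*(b) If a subspace $\mathcal E$ is invariant under $A_0$ and $A_1$ and is not orthogonal to $\theta$, then $v_\infty$ takes both signs on $\mathcal E$.*

*(c) Under Assumption C, $v$ extends to an entire function of finite order, and each of its derivatives of positive order is bounded on $\mathbb R^k$.*

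When $A_0=0$, the function $P_0V$ is constant and (1) becomes
$$
v(x)=\theta^\top x-\kappa+\beta P_1[\Phi(v)](x),\qquad \kappa=\beta\,\mathbb E\,\Phi(v(\nu_0)). \tag{3}
$$
If action 0 ends the problem, the same equation holds with $\kappa=0$. The two cases differ by a shift in the location of $\eta$, and we call both *stopping models*.

### 2.2. Observable information

Fix a nonempty open set $U\subseteq\mathbb R^k$. Two structures are *rank equivalent* if
$$
[p(x)-p(x')]\,[\tilde p(x)-\tilde p(x')]\ge0\qquad\text{for all }x,x'\in U.
$$
A structure is *rank identified* if no other structure is rank equivalent to it. Such a structure is, in particular, identified from the values of $p$ on $U$.

We call $p$ *flat* if it depends on $x$ only through one linear form. This is always the case when $\beta=0$. By Lemma 1(c), flatness on one ball implies flatness everywhere, so it can be checked from the ranking on $U$.

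## 3. Identification

We proceed in two steps. We first recover the structure from the cutoff, supposing that the cutoff is known everywhere up to location and scale. We then recover the cutoff from the ranking on $U$. Proofs not given in the text are in the appendix.

### 3.1. Intermediate step: a known cutoff

Equation (1) contains $V$ only through $(P_1-P_0)V$ on the right side of its second part. We therefore need the two actions to move the state differently.

**Assumption D.** *The matrix $A_1$ is invertible, and the characteristic function of $\nu_1$ has no zeros. Some subspace $\mathcal E$, invariant under $A_0$ and $A_1$ and not orthogonal to the true $\theta$, satisfies one of the following:*

*(i) $A_0\mathcal E=\{0\}$.*

*(ii) $A_0$ is invertible, $\nu_0$ is distributed as $\nu_1+b$ for a constant $b$, and the restriction of $A_0A_1^{-1}$ to $\mathcal E$ has no eigenvalue of modulus one.*

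Case (i) is a *renewal model*. Action 0 resets the coordinates in $\mathcal E$, while other coordinates, such as prices, continue to evolve. Stopping models have $\mathcal E=\mathbb R^k$. Case (ii) includes imperfect repair.

**Lemma 2.** *Suppose Assumptions A to D hold and $\beta>0$. If $\tilde v=\lambda v+\mu$ on $\mathbb R^k$ for constants $\lambda>0$ and $\mu$, then $\tilde S=S$.*

Some condition of this kind is needed. Let $A_1=-A_0$, and let $\nu_0$ and $\nu_1$ have the same symmetric law. Then $v$ is odd. Adding a small, smooth, even bump $g$ to $\Phi$ adds the even function $\sum_t\beta^tP_0^t[g(v)]$ to $V$. This function is annihilated by $P_1-P_0$, so $v$ does not change.

### 3.2. Ordinal identification

A ranking determines a function at best up to a monotone transformation. The next lemma shows that the properties in Lemma 1 leave room only for affine transformations, unless the level sets are parallel hyperplanes.

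**Lemma 3.** *Let $f,g:\mathbb R^k\to\mathbb R$ be nonconstant Lipschitz functions that extend to entire functions of finite order. Suppose $f-f_\infty$ and $g-g_\infty$ are bounded on $\mathbb R^k$, where $f_\infty$ and $g_\infty$ are positively homogeneous of degree one and $f_\infty$ takes both signs. Suppose $\nabla f$ and $\nabla g$ are linearly dependent at every point of a nonempty open set. Then either $f$ depends on $x$ only through one linear form, or $g=\lambda f+\mu$ for constants $\lambda,\mu$.*

Combining Lemmas 1 to 3 gives our main result.

**Theorem 1.** *Suppose Assumptions A to C hold and $p$ is not flat. Then every rank-equivalent structure has $\tilde v=\lambda v+\mu$ on $\mathbb R^k$, with $\lambda>0$. If Assumption D also holds, then $(\theta,\beta,F)$ is rank identified.*

*Proof.* If $\nabla v$ and $\nabla\tilde v$ were linearly independent at a point of $U$, a small step in some direction would raise $v$ and lower $\tilde v$. This contradicts rank equivalence. Lemmas 1 and 3 therefore give $\tilde v=\lambda v+\mu$. Both cutoffs are analytic and nonconstant, hence nonconstant on $U$, and rank equivalence forces $\lambda>0$. Since $p$ is not flat, $\beta>0$, and Lemma 2 applies. ∎

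The alternative structure is unrestricted within the model. In particular, it may be myopic.

### 3.3. When are the choice probabilities flat?

Flatness forces the kinks in the two representations (2) to coincide. This yields conditions on the primitives.

**Theorem 2.** *Suppose Assumptions A to C hold and $\beta>0$.*

*(a) Under Assumption D(i), the structure is rank identified if and only if $\theta$ is not a common eigenvector of $A_0^\top$ and $A_1^\top$. If it is one, then for every $\tilde\beta\in[0,1)$ the structures $(\theta,\tilde\beta,\tilde F)$, $\tilde F\in\mathcal F$, generate exactly the choice probabilities $H(\theta^\top x)$, $H\in\mathcal F$.*

*(b) Let $k\ge2$. Suppose $\nu_0$ is distributed as a translate of $\nu_1$, whose characteristic function has no zeros. Then the structure is rank identified whenever $(A_0,A_1)$ lies outside a Lebesgue null set. This null set depends only on $k$.*

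For example, consider engine replacement with two states, an autoregressive replacement price and mileage. Then $A_1=\operatorname{diag}(\rho,1)$ and $A_0=\operatorname{diag}(\rho,0)$, with $0<|\rho|\le1$. If both components of $\theta$ are nonzero and the innovations are normal, the structure is rank identified. With mileage alone, the discount factor is unrestricted.

The Monte Carlo design of BSX (2016) falls in the exceptional case, since after relabeling the actions it has $A_0=0$ and $A_1=I$. Its innovations are lognormal, but our proof of the second statement in (a) needs only that $\theta^\top\nu_1$ have a density. The choice probabilities in that design are thus exactly those of a static single-index model in $X$.

### 3.4. A single iso-probability surface

In stopping models, much less than a full ranking can suffice. Suppose we know only which states in $U$ have a choice probability below some threshold, whose value need not be known. For instance, we may know only which action is the more likely one.

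**Assumption E.** *$A_0=0$. The matrix $A_1$ has three distinct nonnegative eigenvalues, each with an eigenvector not orthogonal to the true $\theta$. The characteristic function of $\theta^\top\nu_1$ has no zeros.*

The eigenvalue condition holds when three payoff-relevant states follow separate autoregressions with different nonnegative coefficients.

**Theorem 3.** *Suppose Assumptions A, B, C and E hold, $\beta>0$, and $p$ takes the value $\tau$ somewhere in $U$. If*
$$
\{x\in U:\tilde p(x)\le\tilde\tau\}=\{x\in U:p(x)\le\tau\}
$$
*for some $\tilde\tau\in(0,1)$, then $\tilde S=S$. When $U=\mathbb R^k$, Assumption C can be dropped.*

The proof is constructive once the whole surface is known. Translated to infinity in a suitable direction, the surface converges to $\{\theta^\top x=\psi(\theta^\top A_1x)\}$, where
$$
-\psi'(y)=\beta\cdot\mathbb P(\eta+\kappa-\theta^\top\nu_1\le y) \tag{4}
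$$
with $\eta$ and $\nu_1$ independent. The total change in slope is the discount factor. The normalized slope is the distribution function of the shock, up to a shift and a known convolution.

## 4. Semiparametric Estimation

Because only ranks are needed, the recorded outcome may be a distorted version of the choice. We keep the transitions known.

**Assumption F.** *The pairs $(X_i,R_i)$, $i=1,\dots,n$, are i.i.d. The state has a density that is positive on $U$. The outcome is binary, with $\mathbb E[R\mid X]=G(p(X))$ for an unknown strictly increasing $G$. The true structure lies in $\mathcal S=\{\|\theta\|=1\}\times[0,\bar\beta]\times\mathcal F_0$, where $\bar\beta<1$ and $\mathcal F_0\subset\mathcal F$ is compact in the metric $\int|F-\tilde F|$.*

This permits misclassification at unknown constant rates whose sum is below one. Writing $v_S$ for the cutoff of $S$, let
$$
\hat S\in\operatorname*{argmax}_{S\in\mathcal S}\ \frac1{n(n-1)}\sum_{i\ne j}R_i\,\mathbb 1\{v_S(X_i)>v_S(X_j)\}.
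$$

**Theorem 4.** *Suppose Assumptions A to D and F hold and $p$ is not flat. Then, almost surely, $\hat\theta\to\theta$, $\hat\beta\to\beta$ and $\sup_{s\in\mathbb R}|\hat F(s)-F(s)|\to0$.*

Thus a rank criterion estimates every quantile of the shocks consistently. The next result shows that the convergence must be slow, even with correctly recorded choices and known $(\theta,\beta)$.

**Theorem 5.** *Suppose Assumptions A to C hold, $A_0=0$, and $F$ has a positive continuous density. The data are $n$ i.i.d. pairs $(X_i,Y_i)$, with $X_i$ drawn from a fixed law on a bounded set $U$. Let $s^*$ lie outside the closure of $v(U)$. For every integer $m\ge1$ and all $c,\delta>0$,*
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\tilde F\in\mathcal F:\ \|\tilde F-F\|_{C^m}\le\delta}\ \mathbb P_{(\theta,\beta,\tilde F)}\big(|T_n-\tilde F(s^*)|>n^{-c}\big)\ge\tfrac12,
$$
*where the infimum is over all estimators.*

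## 5. Conclusions

A forward-looking agent's ranking of nearby states depends on how she expects to behave at distant ones. In linear DDC models, this dependence can identify the entire shock distribution and the discount factor. The observed range of choice probabilities is then no barrier to identification, although Theorem 5 shows that it remains a serious barrier to precise estimation.

Our arguments rely on linearity holding outside the sample, and they do not cover quadratic payoffs such as those in the taxicab application. We also leave open whether a single surface suffices when there are only two persistence rates.

## References

Abbring, J. H., and Ø. Daljord (2020): "Identifying the discount factor in dynamic discrete choice models," *Quantitative Economics*, 11, 471–501.

Aguirregabiria, V. (2010): "Another look at the identification of dynamic discrete decision processes: An application to retirement behavior," *Journal of Business & Economic Statistics*, 28, 201–218.

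Arcidiacono, P., and R. A. Miller (2020): "Identifying dynamic discrete choice models off short panels," *Journal of Econometrics*, 215, 473–485.

Blevins, J. R. (2014): "Nonparametric identification of dynamic decision processes with discrete and continuous choices," *Quantitative Economics*, 5, 531–554.

Buchholz, N., M. Shum, and H. Xu (2016, 2021): "Semiparametric estimation of dynamic discrete choice models," arXiv:1605.08369; revised version in *Journal of Econometrics*, 223, 312–327.

Bunting, J., and T. Ura (2025): "Faster estimation of dynamic discrete choice models using index invertibility," *Journal of Econometrics*, 250, 106004.

Chamberlain, G. (1986): "Asymptotic efficiency in semi-parametric models with censoring," *Journal of Econometrics*, 32, 189–218.

Chen, L.-Y. (2017): "Identification of discrete choice dynamic programming models with nonparametric distribution of unobservables," *Econometric Theory*, 33, 551–577.

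Eremenko, A., and L. A. Rubel (1996): "The arithmetic of entire functions under composition," *Advances in Mathematics*, 124, 334–354.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari (2012): "The random coefficients logit model is identified," *Journal of Econometrics*, 166, 204–212.

Han, A. K. (1987): "Non-parametric analysis of a generalized regression model," *Journal of Econometrics*, 35, 303–316.

Hausman, J. A., J. Abrevaya, and F. M. Scott-Morton (1998): "Misclassification of the dependent variable in a discrete-response setting," *Journal of Econometrics*, 87, 239–269.

Komarova, T., F. Sanches, D. Silva Junior, and S. Srisuma (2018): "Joint analysis of the discount factor and payoff parameters in dynamic discrete choice models," *Quantitative Economics*, 9, 1153–1194.

Liu, H., and Z. Lin (2026): "Identifying the discount factor in dynamic discrete choice with backward autoregressions," arXiv:2611.35350.

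Magnac, T., and D. Thesmar (2002): "Identifying dynamic discrete decision processes," *Econometrica*, 70, 801–816.

Matzkin, R. L. (1992): "Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models," *Econometrica*, 60, 239–270.

Norets, A., and X. Tang (2014): "Semiparametric inference in dynamic binary choice models," *Review of Economic Studies*, 81, 1229–1262.

Pólya, G. (1926): "On an integral function of an integral function," *Journal of the London Mathematical Society*, 1, 12–15.

Rust, J. (1987): "Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher," *Econometrica*, 55, 999–1033.

Wiener, N. (1932): "Tauberian theorems," *Annals of Mathematics*, 33, 1–100.

Wiman, A. (1905): "Sur une extension d'un théorème de M. Hadamard," *Arkiv för Matematik, Astronomi och Fysik*, 2, no. 14.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

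(a) The Bellman operator is
$$
\mathcal Tf(x)=\mathbb E\max\{\beta P_0f(x),\ \theta^\top x+\beta P_1f(x)-\eta\}.
$$
It satisfies
$$
|\mathcal Tf-\mathcal Tg|\le\beta\max_d|P_d(f-g)|. \tag{5}
$$
It also preserves the convex functions with Lipschitz constant $L=|\theta|_*/(1-\beta)$, where $|\cdot|_*$ is the dual norm. The function $V_\infty$ is one of these. Since $|\Phi(s)-s^+|\le\mathbb E|\eta|$,
$$
\|\mathcal TV_\infty-V_\infty\|_\infty\le C_0:=\beta L\max_d\mathbb E|\nu_d|+\mathbb E|\eta|.
$$
By (5), $\mathcal T^nV_\infty$ converges uniformly to a convex, $L$-Lipschitz fixed point $V$, and $\|V-V_\infty\|_\infty\le C_0/(1-\beta)$. It follows that $v-v_\infty$ is bounded. For any Lipschitz $f$, iterating (5) gives
$$
|\mathcal T^nf(x)-V(x)|\le C\beta^n(1+|x|+n)\to0, \tag{6}
$$
which proves uniqueness.

(b) If $v_\infty\le0$ on $\mathcal E$, iterating the first equality in (2) gives $V_\infty=0$ on $\mathcal E$. If $v_\infty\ge0$ on $\mathcal E$, iterating the second shows that $V_\infty$ is linear on $\mathcal E$. In either case $v_\infty$ is linear and of one sign on $\mathcal E$, so it vanishes there. The first case then applies and gives $\theta^\top x=v_\infty(x)=0$ on $\mathcal E$, a contradiction.

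(c) Let $\varphi$ be the density of $\xi$. Then $P_dV(x)=(\varphi*\bar V_d)(A_dx)$, where $\bar V_d(y)=\mathbb EV(y+\zeta_d)$ is Lipschitz. Because $|\varphi(x+iy)|=\varphi(x)e^{\|y\|^2/2\sigma^2}$, the convolution is entire and is bounded by $C(1+\|x\|)e^{\|y\|^2/2\sigma^2}$. To bound a real derivative, put one differentiation on $\bar V_d$ and the others on $\varphi$. ∎

### A.2. Proof of Lemma 2

Set $\hat V=\tilde V/\lambda$ and $\hat\Phi(s)=\tilde\Phi(\lambda s+\mu)/\lambda$. Define
$$
\Delta=\beta V-\tilde\beta\hat V,\qquad g=\Phi-\hat\Phi.
$$
Then $\Delta$ is Lipschitz, $g$ is bounded, and $g(-\infty)=0$. Equation (1) for the two structures gives
$$
(P_1-P_0)\Delta(x)=(\tilde\theta^\top x-\mu)/\lambda-\theta^\top x, \tag{7}
$$
$$
V-\hat V=g(v)+P_0\Delta. \tag{8}
$$

*Step 1: $\Delta$ is affine in the directions of $\mathcal E$.* The function $w(y)=\mathbb E\Delta(y+\nu_1)$ is smooth and has a bounded gradient. We claim that $\partial_ew$ is constant for each $e\in\mathcal E$.

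Under D(i), $\partial_eP_0\Delta=0$. By (7), $(\partial_{A_1e}w)(A_1x)$ is constant in $x$. The claim follows because $A_1$ is invertible and $A_1\mathcal E=\mathcal E$.

Under D(ii), put $M=A_0A_1^{-1}$. By (7), $w(y)-w(My+b)$ is affine. Define a seminorm on $\mathcal E$ by
$$
o(e)=\sup_y\partial_ew(y)-\inf_y\partial_ew(y).
$$
Since $y\mapsto My+b$ is onto, $o(Me)=o(e)$. Every $e\in\mathcal E$ is a sum $e_s+e_u$ of vectors in $\mathcal E$ with $M^ne_s\to0$ and $M^{-n}e_u\to0$. Hence $o(e)=0$, which is the claim.

So there is a linear form $l$ on $\mathcal E$ with $w(y+e)-w(y)=l(e)$. For fixed $e$, the bounded continuous function $h=\Delta(\cdot+e)-\Delta-l(e)$ satisfies $\mathbb Eh(y+\nu_1)=0$ for all $y$. By Wiener's (1932) theorem, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Applying it to the density of $\nu_1$ gives $h=0$. Since $A_0\mathcal E\subseteq\mathcal E$, both $\Delta$ and $P_0\Delta$ are affine on $\mathcal E$.

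*Step 2: the discount factor.* By (8),
$$
(\beta-\tilde\beta)V=\Delta-\tilde\beta P_0\Delta-\tilde\beta g(v). \tag{9}
$$
On $\mathcal E$, the right side is an affine function plus a bounded one. If $\tilde\beta\ne\beta$, then $V_\infty(x)=\lim_{t\to\infty}V(tx)/t$ is linear on $\mathcal E$. By (2), so is $v_\infty^+$. Being nonnegative, it vanishes on $\mathcal E$, contrary to Lemma 1(b). Thus $\tilde\beta=\beta>0$.

*Step 3: the remaining parameters.* Now (9) shows that $g(v)$ is affine on $\mathcal E$. It is bounded, hence constant there. Lemma 1 gives $v(\mathcal E)=\mathbb R$, so $g$ is constant, and $g(-\infty)=0$ gives $g=0$.

Equation (8) becomes $V-\hat V=\beta P_0(V-\hat V)$. Iterating as in (6) gives $V=\hat V$, so $\Delta=0$. By (7), $\mu=0$ and $\tilde\theta=\lambda\theta$. The scale normalization gives $\lambda=1$, and $g=0$ then gives $\tilde F=F$. ∎

### A.3. Proof of Lemma 3

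We use three published results.

1. *Common factors* (Eremenko and Rubel, 1996). If two nonconstant entire functions on $\mathbb C^k$ have linearly dependent gradients everywhere, they can be written as $f_1\circ r$ and $g_1\circ r$. Here $r:\mathbb C^k\to\mathbb C$ is entire, and $f_1,g_1$ are holomorphic on its range.
2. *Compositions* (Pólya, 1926). If $h$ and $r$ are entire functions of one variable, $r$ is not a polynomial, and $h\circ r$ has finite order, then $h$ has order zero. That is, $|h(z)|\le C_\varepsilon\exp(|z|^\varepsilon)$ for every $\varepsilon>0$.
3. *Minimum modulus* (Wiman, 1905). A nonconstant entire function $h$ of one variable, of order less than $1/2$, satisfies $\limsup_{R\to\infty}\min_{|z|=R}|h(z)|=\infty$.

The minors $\partial_if\,\partial_jg-\partial_jf\,\partial_ig$ are entire and vanish on an open subset of $\mathbb R^k$, hence on $\mathbb C^k$. So $f=f_1\circ r$ and $g=g_1\circ r$. We may take $f_1$ and $g_1$ to be entire. Indeed, by Picard's theorem $r$ omits at most one value $c$. If it does, write $r=c+e^{r_1}$ and use $r_1$ in place of $r$.

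**Case 1: $r$ is not a polynomial.** Infinitely many homogeneous terms in the Taylor series of $r$ are nonzero. Choose $z$ outside all their zero sets. Then $t\mapsto r(tz)$ is not a polynomial, and Pólya's theorem shows that $f_1$ and $g_1$ have order zero.

Choose a real $e$ with $f_\infty(e)\ne0$, and let $\lambda=g_\infty(e)/f_\infty(e)$. On the ray $\{te:t\ge0\}$, the function $f$ is unbounded while $g-\lambda f$ is bounded. Hence the curve $t\mapsto r(te)$ is unbounded, and $g_1-\lambda f_1$ is bounded on it. The curve meets every large circle about the origin. By Wiman's theorem, $g_1-\lambda f_1$ is constant, so $g=\lambda f+\mu$.

**Case 2: $r$ is a polynomial.** We show that $f$ depends on one linear form. On $\mathbb R^k$, the real or the imaginary part of $r$ is a nonconstant real polynomial $q$. Since $\nabla f=f_1'(r)\nabla r$ is real,
$$
\partial_if\,\partial_jq=\partial_jf\,\partial_iq\qquad\text{for all }i,j. \tag{10}
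$$
Let $q_n$ be the leading homogeneous part of $q$, of degree $n\ge1$.

*Step 1: passing to infinity.* As $t\to\infty$, $f(tx)/t\to f_\infty(x)$ uniformly. The gradients are bounded, so they converge weak-$*$ in $L^\infty$. Also $q(tx)/t^n\to q_n(x)$ locally in $C^1$. Hence (10) holds almost everywhere for the pair $(f_\infty,q_n)$. Multiplying by $x_i$, summing over $i$ and using Euler's identity gives
$$
f_\infty\nabla q_n=n\,q_n\nabla f_\infty\qquad\text{a.e.}
$$
On each connected component $\Omega$ of $\{f_\infty\ne0\}$, the locally Lipschitz function $q_n/f_\infty^n$ is therefore constant. The constant is nonzero, because $q_n$ cannot vanish on an open set.

*Step 2: the components are half-spaces.* Let $\Lambda=\{e:q_n(e+\cdot)=q_n\}$. This is a linear subspace, because it is an additive group and a polynomial that is constant on the integers is constant. Since $q_n=0$ on $\Lambda$, we have $\Omega\cap\Lambda=\emptyset$.

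Take $x\in\Omega$, and let $e$ be a point of $\partial\Omega$ nearest to $x$. For every $u$ with $u^\top(x-e)>0$, the point $e+tu$ lies in $\Omega$ for small $t>0$. Because $f_\infty$ is Lipschitz and $f_\infty(e)=0$, Step 1 gives $q_n(e+tu)=O(t^n)$. All Taylor terms of $q_n$ at $e$ of degree below $n$ thus vanish on an open half-space, and hence identically. This says that $e\in\Lambda$.

Such nearest points are dense in $\partial\Omega$, so $\partial\Omega\subseteq\Lambda$. Thus $\Omega$ is a component of $\mathbb R^k\setminus\Lambda$. There are at least two components, since $f_\infty$ takes both signs, so $\Lambda$ is a hyperplane. Choose linear coordinates $(s,y)$ with $\Lambda=\{s=0\}$. Then $q_n$ is a multiple of $s^n$, and Step 1 gives $f_\infty(s,y)=c_+s$ for $s>0$, with $c_+\ne0$.

*Step 3: $q$ does not depend on $y$.* Otherwise there is a $y_0$ such that $\bar q(s,t)=q(s,ty_0)$ has positive degree in $t$. Let $a(s)$ be its leading coefficient. Choose a compact interval $I\subset(0,\infty)$ that contains no zero of $a$ and has length greater than $2\|f-f_\infty\|_\infty/|c_+|$. Changing the sign of $q$ if necessary, assume $a>0$ on $I$.

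For some $t_0$, we have $\partial_t\bar q>0$ on $I\times[t_0,\infty)$. For any $K>\max_I\bar q(\cdot,t_0)$, the equation $\bar q(s,t)=K$ then defines a smooth function $t(s)>t_0$ on all of $I$. Along the curve $(s,t(s)y_0)$, the polynomial $q$ is constant and $\nabla q\ne0$. By (10), $f$ is constant along it too. But $f_\infty$ varies along it by more than $2\|f-f_\infty\|_\infty$, a contradiction.

So $q$ is a nonconstant polynomial in $s$ alone, and (10) gives $\nabla_yf=0$. ∎

### A.4. Proof of Theorem 2

Write $B_d=A_d^\top$, and suppose $p$ depends only on $\ell^\top x$. Then so does $v_\infty$, which takes both signs. After choosing the sign of $\ell$, we have $v_\infty^+=c_0(\ell^\top x)^+$ and $v_\infty^-=c_1(\ell^\top x)^-$, with $c_0,c_1>0$. Adding (2) at $x$ and $-x$ and iterating gives
$$
V_\infty(x)+V_\infty(-x)=c_d\sum_{t\ge0}\beta^t\,|(B_d^t\ell)^\top x|,\qquad d=0,1.
$$
The right side fails to be differentiable exactly on the union of the hyperplanes $(B_d^t\ell)^\perp$ with $B_d^t\ell\ne0$. A hyperplane contained in a countable union of hyperplanes equals one of them. Therefore
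$$
\{\mathbb RB_0^t\ell:\ t\ge0,\ B_0^t\ell\ne0\}=\{\mathbb RB_1^t\ell:\ t\ge0,\ B_1^t\ell\ne0\}. \tag{11}
$$

**Part (a), identification.** Suppose $p$ is flat. By Lemma 1(b), $\ell$ is not orthogonal to $\mathcal E$. Since $A_1\mathcal E=\mathcal E$, no $B_1^t\ell$ is orthogonal to $\mathcal E$, whereas $B_0\ell$ is. So (11) forces $B_0\ell=0$, and then $B_1\ell\in\mathbb R\ell$. By (2), $V_\infty$ depends only on $\ell^\top x$. By the definition of $v_\infty$, so does $\theta^\top x$. Hence $\theta$ is a common eigenvector. When it is not one, $p$ is therefore not flat, and Theorem 1 applies.

**Part (a), failure.** Let $\theta$ be a common eigenvector. Then $B_0\theta=0$, because $B_0\theta$ is orthogonal to $\mathcal E$ and $\theta$ is not. Also $B_1\theta=\rho\theta$ with $|\rho|\le1$. In this part let $\beta\in[0,1)$ and $F\in\mathcal F$ be arbitrary, and write $Z_d=\theta^\top\nu_d$.

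The Bellman operator preserves functions of $\theta^\top x$. By (6), $V$ is such a function. So $P_0V$ is constant and $v=a(\theta^\top x)$, where
$$
a(t)=t+\beta\,\mathbb E\Psi(\rho t+Z_1)-\beta\,\mathbb E\Psi(Z_0),\qquad\Psi=\Phi\circ a. \tag{12}
$$
Since $Z_1$ has a density, $a$ is continuously differentiable. With $H=F\circ a$, its derivative solves
$$
j(t)=1+\beta\rho\,\mathbb E[(Hj)(\rho t+Z_1)]. \tag{13}
$$
For any continuous $H$ with values in $[0,1]$, the right side of (13) is a contraction on bounded continuous functions. It preserves the functions with values in $[1,1/(1-\beta)]$ if $\rho\ge0$, and those with values in $[1-\beta,1]$ if $\rho<0$. So $a$ is increasing and bi-Lipschitz, and $p=H(\theta^\top x)$ with $H\in\mathcal F$.

Conversely, given $H\in\mathcal F$, solve (13) for $j$. Put $\Psi(t)=\int_{-\infty}^tHj$, and define $a$ by the first equation in (12). Then $a'=j$, so $F=H\circ a^{-1}$ lies in $\mathcal F$ and $\Phi\circ a=\Psi$. The function
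$$
V(x)=\Psi(\theta^\top x)+\frac{\beta}{1-\beta}\,\mathbb E\Psi(Z_0)
$$
solves (1), and its choice probability is $H(\theta^\top x)$.

**Part (b).** Discard the pairs for which a matrix is singular, or $A_0A_1^{-1}$ has an eigenvalue of modulus one, or $B_0$ and $B_1$ have a common real eigenvector. These form a null set when $k\ge2$. The remaining pairs satisfy D(ii) with $\mathcal E=\mathbb R^k$.

Suppose (11) holds for such a pair and a unit vector $\ell$. Then $B_1\ell\notin\mathbb R\ell$, since otherwise $\ell$ would be a common eigenvector. So there are integers $t_1,t_2\geq 0$ such that $\ell_1=B_0^{t_1}\ell$ is linearly independent of $\ell$ and
$$
B_1\ell\in\mathbb R\ell_1,\qquad B_1\ell_1\in\mathbb RB_0^{t_2}\ell.
$$
For fixed $B_0,t_1,t_2$ and $\ell$, these are $2(k-1)$ independent linear restrictions on $B_1$. As $\ell$ varies, the admissible $(\ell,B_1)$ form a manifold of dimension $k^2-(k-1)$. Its projection onto $B_1$ is null. Taking the union over $t_1,t_2$ and applying Fubini's theorem, we find that for almost every pair (11) has no solution $\ell\ne0$. For these pairs no structure with $\beta>0$ is flat, and Theorem 1 applies. ∎

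### A.5. Proof of Theorem 3

Write $A=A_1$ and $s_0=F^{-1}(\tau)$. Let $\mathcal C=\{v\le s_0\}$ and $\mathcal K=\{v_\infty<0\}$. Since $A_0=0$, the cutoff $v$ is convex, and
$$
v_\infty(x)=\theta^\top x+\beta v_\infty^+(Ax). \tag{14}
$$
Convexity and Lemma 1(a) give
$$
v(x+te)-v(x)\le t\,v_\infty(e),\qquad t\ge0. \tag{15}
$$
The recession cone of $\mathcal C$ is $\{v_\infty\le0\}$. Its interior is $\mathcal K$, which is nonempty by Lemma 1(b). All of this also holds for the alternative structure.

*Step 1: $\tilde{\mathcal C}=\mathcal C$.* If $U=\mathbb R^k$, this is the hypothesis. Otherwise we use Assumption C. By (15), along any line with direction $e\in\mathcal K$, the function $v$ decreases from $+\infty$ to $-\infty$ with negative derivative. So $\partial\mathcal C=\{v=s_0\}$ is an analytic graph over $e^\perp$, and its complement has exactly two components. The same holds for $\partial\tilde{\mathcal C}$, with a direction in $\tilde{\mathcal K}$.

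The two boundaries have the same nonempty intersection with $U$. By analytic continuation along each graph, they coincide. The sets lie on the same side of this boundary in $U$, so they are equal. In particular, $\tilde{\mathcal K}=\mathcal K$.

*Step 2: $\tilde\theta=\theta$.* Iterating (14) shows that $x\in\mathcal K$ whenever $\theta^\top A^jx<0$ for all $j\ge0$. Let $e_1,e_2,e_3$ be the eigenvectors in Assumption E, with eigenvalues $\rho_1>\rho_2>\rho_3\ge0$ and scaled so that $\theta^\top e_i=1$.

The vector $e'=e_2-e_1$ has $\theta^\top e'=0$ and $Ae'\in\mathcal K$. By (14), near $e'$ we have $v_\infty(x)=\theta^\top x$ and $\tilde v_\infty(x)=\tilde\theta^\top x$. These forms are negative on the same part of a neighborhood of $e'$, and both vectors have unit length. Hence $\tilde\theta=\theta$.

*Step 3: the limiting surface.* Let
$$
e=-\sum_{i=1}^3\frac{e_i}{\prod_{l\ne i}(\rho_i-\rho_l)}.
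$$
Then $-\theta^\top A^je$ is the second divided difference of $t^j$ at $\rho_1,\rho_2,\rho_3$. It is zero for $j=0,1$ and positive for $j\ge2$. Thus $A^2e\in\mathcal K$, and (15) gives $v(x+tA^2e)\downarrow-\infty$ as $t\to\infty$. Applying (3) twice, with dominated convergence,
$$
v(x+tAe)\downarrow\theta^\top x-\kappa,\qquad
v(x+te)\downarrow\theta^\top x-\kappa+\beta\,\mathbb E\Phi(\theta^\top Ax+\theta^\top\nu_1-\kappa).
$$
So $x+te$ eventually lies in the interior of $\mathcal C$ if and only if $\theta^\top x<\psi(\theta^\top Ax)$, where
$$
\psi(y)=s_0+\kappa-\beta\,\mathbb E\Phi(y+\theta^\top\nu_1-\kappa).
$$
The same calculation applies to the alternative structure, with the same $e$. Since $\theta$ and $A^\top\theta$ are linearly independent, $\tilde\psi=\psi$.

*Step 4: deconvolution.* Differentiating gives (4) for both structures. Letting $y\to\infty$ gives $\tilde\beta=\beta$. Dividing characteristic functions then shows that $\tilde\eta+\tilde\kappa$ and $\eta+\kappa$ have the same law.

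Put $\Phi^\circ(s)=\Phi(s-\kappa)=\tilde\Phi(s-\tilde\kappa)$. By (3), both $v+\kappa$ and $\tilde v+\tilde\kappa$ solve $w=\theta^\top x+\beta P_1[\Phi^\circ(w)]$. This equation has at most one Lipschitz solution, by the argument for (6). Hence $\kappa=\beta\,\mathbb E\Phi^\circ(w(\nu_0))=\tilde\kappa$, and $\tilde F=F$. ∎

### A.6. Proof of Theorem 4

We first show that $v_S(x)$ is continuous in $S$. Let $S_n\to S$ in $\mathcal S$. By Section A.1, the value functions have a common Lipschitz constant and are bounded at the origin. Moreover, $\|\Phi_n-\Phi\|_\infty\le\int|F_n-F|\to0$. Every locally uniform subsequential limit therefore solves (1) for $S$. The Arzelà–Ascoli theorem and uniqueness give $V_{S_n}\to V_S$, and hence $v_{S_n}\to v_S$.

Each $v_S$ is analytic and nonconstant, so $v_S(X_1)=v_S(X_2)$ has probability zero. The bounded summand in the criterion is thus almost surely continuous at each $S$. By compactness, for every $\varepsilon>0$ the summands are covered by finitely many brackets of expected width below $\varepsilon$. The strong law for U-statistics then gives uniform almost sure convergence of the criterion to its expectation $J(S)$, which is continuous.

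At the true structure $S^0$,
$$
2[J(S^0)-J(S)]=\mathbb E\big[\,|G(p(X_1))-G(p(X_2))|\cdot\mathbb 1\{S\text{ and }S^0\text{ rank }X_1,X_2\text{ oppositely}\}\big].
$$
If $S\ne S^0$, Theorem 1 shows that the oppositely ranked pairs contain a nonempty open subset of $U\times U$. So $S^0$ is the unique maximizer, and $\hat S\to S^0$ almost surely. Convergence of distribution functions in $L^1$ to a continuous limit implies uniform convergence. ∎

### A.7. Proof of Theorem 5

Choose a smooth, compactly supported $\chi$ with $\chi(s^*)=1$, whose support is disjoint from the closure of $v(U)$. Define
$$
g_\omega(s)=\omega^{-m-2}\chi(s)\sin(\omega(s-s^*)),\qquad F_\omega=F+g_\omega'.
$$
Then $\|F_\omega-F\|_{C^m}=O(1/\omega)$, so $F_\omega\in\mathcal F$ for large $\omega$. Also $\Phi_\omega=\Phi+g_\omega$ and $F_\omega(s^*)-F(s^*)=\omega^{-m-1}$.

Take $e$ with $v_\infty(e)<0$. By (15), $\partial_ev$ is bounded away from zero. By Lemma 1(c), all derivatives of $v$ of positive order are bounded. Condition on $\zeta_d$ and integrate by parts repeatedly against the Gaussian density, using $e^{i\omega v}=(i\omega\,\partial_ev)^{-1}\partial_ee^{i\omega v}$. This gives
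$$
\varepsilon_\omega:=\max_d\|P_d[g_\omega(v)]\|_\infty=O(\omega^{-N})\qquad\text{for every }N.
$$

Let $\mathcal T_\omega$ be the Bellman operator for $F_\omega$, and put $V^\dagger=\mathcal T_\omega V=V+g_\omega(v)$. By (5), $\|\mathcal T_\omega V^\dagger-V^\dagger\|_\infty\le\varepsilon_\omega$. Hence $\|V_\omega-V^\dagger\|_\infty\le\varepsilon_\omega/(1-\beta)$, and
$$
\|v_\omega-v\|_\infty\le4\varepsilon_\omega/(1-\beta).
$$
For large $\omega$, the set $v_\omega(U)$ misses the support of $\chi$. Since $F$ is locally Lipschitz, $\sup_U|p_\omega-p|=O(\omega^{-N})$ for every $N$.

Now choose $\omega^{m+1}=n^{c/2}$. The total variation distance between the sample laws under $F$ and $F_\omega$ is at most $n\sup_U|p_\omega-p|$, which tends to zero. The two target values differ by $n^{-c/2}$, which eventually exceeds $2n^{-c}$. For any estimator, the two error probabilities therefore sum to at least $1-o(1)$. ∎
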